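\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
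\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Three Extra Examples Make Max-Margin Networks Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $m$ nearly orthogonal inputs of norm $\sqrt d$ with balanced labels, max-margin depth-$2$ ReLU networks are known to have adversarial perturbations of size $\co(\sqrt{d/m})$. We ask how many examples must be added to the dataset to remove this vulnerability. We prove that three suffice, however large $m$ is. With them, the max-margin classifier is unique and withstands perturbations of size $\sqrt d/5$ at every original example, which is optimal up to a constant. On clustered data, three examples also give robustness on test points. In contrast, making every KKT point of the max-margin problem this robust requires $\Omega(m)$ examples.
\end{abstract}

\section{Introduction}

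Since the work of \citet{szegedy}, it has been known that the predictions of trained neural networks can be reversed by tiny changes to their inputs. One explanation attributes this to the implicit bias of training towards large margins in parameter space \citep{lyu,ji}. \citet{vys} considered $m$ nearly orthogonal inputs of norm $\sqrt d$. They built a depth-$2$ ReLU network, with one neuron per example, that withstands perturbations of size $\Omega(\sqrt d)$. They then proved that margin maximization never selects such a network: every KKT point of the max-margin problem, and in particular every global optimum, is fooled by perturbations of size $\co(\sqrt{d/m})$.

Later works reinforced this picture. \citet{frei} extended it to test points drawn from nearly orthogonal clusters, \citet{li} traced it to neurons that average the features of many clusters, and \citet{melamed} found a related vulnerability for data on a subspace. The provable remedies for clustered data change the learning problem. \citet{li} relabel every example by its cluster, and \citet{min24,min25} replace the ReLU by a polynomial activation. Empirically, one can also gain robustness by perturbing all the inputs during training \citep{madry}, or by rebuilding the whole dataset \citep{ilyas,tsilivis}.

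In this work we keep the architecture, the objective and all the original examples. We only allow new examples to be appended, and we ask \emph{how many are needed to make the max-margin network robust at the original points}. This is a teaching problem in the sense of \citet{goldman} and \citet{liu}. It is natural to expect an answer that grows with $m$. There are $m$ vulnerable points, and any network that is robust at all of them has $\Omega(m)$ neurons \citep{bln}.

We show that three examples suffice, for every dataset covered by the theorem of \citet{vys} whose classes are larger than a universal constant. The three inputs lie on a single ray from the origin. We determine the resulting max-margin classifier exactly. It has a separate thresholded neuron for each example of one class, and thus closely resembles the hand-built robust network that margin maximization previously rejected. For instance, take $m=\Theta(d)$ orthogonal inputs with balanced labels. Before the addition, perturbations of size $\co(1)$ flip every prediction. After it, perturbations of size $\sqrt d/5$ flip none. The result extends to clusters of any size, and in the model of \citet{frei} it yields robustness on test data. We are not aware of an earlier bound of $o(m)$ in either setting.

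Our positive result concerns networks whose margin is optimal or nearly optimal. It cannot be extended to all KKT points, since we prove that these require $\Omega(m)$ extra examples. KKT points were already known to be suboptimal in general \citep{vss}. Here the two solution concepts are subject to the same attack on the original data, but the number of examples needed to repair them differs by a factor of order $m$.

The proof rests on the following mechanism. Thresholded neurons are normally too expensive, because of their bias terms. Two close inputs on a ray, with opposite labels, force the network to pay for a large amount of bias in any case. The cheapest way to fit the original data is then to reuse this bias, and a suitable direction for the ray makes it cheapest to do so one example at a time. We verify optimality by a dual certificate, a standard tool for wide networks \citep{bach,pilanci}. Two earlier observations are related. \citet{boursier} showed that penalizing biases changes min-norm interpolators in one dimension, and \citet{zeno} showed that min-norm denoisers devote separate neurons to data points that form an obtuse simplex.

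\section{Preliminaries}

\paragraph{Notations.}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $[m]=\{1,\ldots,m\}$. For $\bx\in\reals^d$ we write $\bar\bx=(\bx,1)$, and we let $\be=(\zero,1)\in\reals^{d+1}$. The constants in $\co(\cdot)$ and $\Omega(\cdot)$ are universal. For a dataset $S=\{(\bx_i,y_i)\}_{i=1}^m\subseteq\reals^d\times\{-1,1\}$, the indices of the two classes are denoted by $I^+$ and $I^-$.

\paragraph{Neural networks.}
Let $\sigma(t)=\max\{0,t\}$. A depth-$2$ ReLU network of width $k$ is a function
\[
\cn_\btheta(\bx)=\sum_{j\in[k]}v_j\sigma(\bw_j^\top\bx+b_j)~,
\]
where the vector $\btheta$ collects all of the $\bw_j,b_j,v_j$. After discarding zero neurons we can write
\begin{equation}\label{eq:unit}
\cn_\btheta(\bx)=\sum_j a_j\sigma(\inner{\hat\bu_j,\bar\bx})~,\qquad \norm{\hat\bu_j}=1~,\qquad \sum_j|a_j|\le\tfrac12\norm{\btheta}^2~.
\end{equation}
Rescaling each neuron so that $|v_j|=\norm{(\bw_j,b_j)}$ turns the inequality into an equality.

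\paragraph{Robustness.}
A network $\cn$ is \emph{$r$-robust} at $(\bx,y)$ if $y\cn(\bx')>0$ whenever $\norm{\bx'-\bx}\le r$. It is $r$-robust on $S$ if this holds at every example of $S$. When the inputs have norm $\sqrt d$ and both labels occur, no classifier is $\sqrt d$-robust, so $\sqrt d$ is the best possible order.

\paragraph{Margin maximization and implicit bias.}
The max-margin problem for a dataset $S$ is
\begin{equation}\label{eq:mm}
\min_\btheta\ \tfrac12\norm{\btheta}^2\qquad\text{s.t.}\qquad y\,\cn_\btheta(\bx)\ge1\quad\forall(\bx,y)\in S~.
\end{equation}
We call its global optima \emph{max-margin networks}. KKT points are defined through the Clarke subdifferential. Every global optimum is a KKT point, because the Mangasarian--Fromovitz condition holds at all feasible points \citep[Appendix C]{lyu}.

Let $\cl(\btheta)=\sum_{(\bx,y)\in S}\ell(y\cn_\btheta(\bx))$, where $\ell$ is the exponential or the logistic loss. We use two known links between $\cl$ and Problem~(\ref{eq:mm}).
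\begin{enumerate}
\item[(F1)] Once gradient flow on $\cl$ reaches $\cl<\ell(0)$, the quantity $\ell^{-1}(\cl(\btheta))/\norm{\btheta}^2$ is non-decreasing, and $\btheta$ converges in direction to a KKT point \citep{lyu,ji}. This quantity is at most the \emph{normalized margin} $\min_{(\bx,y)\in S} y\cn_\btheta(\bx)/\norm{\btheta}^2$.
\item[(F2)] For the logistic loss, if Problem~(\ref{eq:mm}) is feasible, then the normalized margin of the global minimizers of $\cl(\btheta)+\beta\norm{\btheta}^2$ tends to its maximal value as $\beta\to0$ \citep{wei}.
\end{enumerate}
Our starting point is the following result.

\begin{theorem}[\citealp{vys}]\label{thm:vys}
Let $S$ consist of $m$ examples with $\norm{\bx_i}=\sqrt d$ and $|I^+|,|I^-|\ge cm$ for some $c>0$. Let $p=\max_{i\ne l}|\inner{\bx_i,\bx_l}|$, and suppose that $m(p+1)\le(d+1)/3$. Then for every KKT point of Problem~(\ref{eq:mm}), the prediction on each $\bx_i$ can be flipped by a perturbation of norm $\co(\sqrt{d/(c^2m)})$.
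\end{theorem}

\section{Non-robust KKT points survive a few extra examples}

We begin with what extra examples cannot do. After a few additions a narrow network still fits the data, and the best narrow network remains a KKT point at every larger width. Narrow networks are non-robust by a projection argument, which we adapt from \citet{bln}.

\begin{theorem}\label{thm:kkt}
Let $S$ be as in Theorem~\ref{thm:vys}. Let $S'$ be obtained by adding any $n$ examples, and let $k$ be a width at which Problem~(\ref{eq:mm}) is feasible for $S'$. Then this problem has a KKT point $\btheta$ for which there are $\bx_1',\ldots,\bx_m'$ with $y_i\cn_\btheta(\bx_i')\le-1$ and
\[
\frac1m\sum_{i\in[m]}\norm{\bx_i'-\bx_i}\le4\sqrt{\frac{(n+1)d}{cm}}~.
\]
\end{theorem}
\begin{proof}
The vector $\bw=\sum_ly_l\bx_l$ satisfies $y_i\bw^\top\bx_i\ge d-mp>0$ for all $i\in[m]$. Perturb it slightly so that $\bx\mapsto\bw^\top\bx$ is also injective on the inputs of $S'$. When $S'$ is sorted by this projection, the label changes at most $2n+1$ times. Place a threshold at each change. The distance to the nearest threshold, taken with alternating signs, classifies the projections correctly and has at most $2n$ breakpoints. It is therefore computed by $2n+2$ neurons, and the problem is feasible at width $k'=\min\{k,2n+2\}$.

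Take a global optimum at width $k'$ and pad it with zero neurons. The subgradients with respect to a zero neuron vanish, so the result $\btheta$ is a KKT point at width $k$. Let $P$ be the orthogonal projection onto the span of its input weights. Then $\cn_\btheta(\bx)=\cn_\btheta(P\bx)$. The Gram matrix of the $\bx_i$ has norm at most $d+mp\le2d$, and hence $\sum_i\norm{P\bx_i}^2\le2k'd$. In particular, each class has a representative $l$ with $\norm{P\bx_l}^2\le2k'd/(cm)$.

Set $\bx_i'=\bx_i+P(\bx_l-\bx_i)$, where $l$ represents the class opposite to $y_i$. Then $\cn_\btheta(\bx_i')=\cn_\btheta(\bx_l)$. The average norm of the perturbations is at most $\sqrt{2k'd/m}+\sqrt{2k'd/(cm)}$, which gives the claim.
\end{proof}

Thus, for constant $c$, making all KKT points $\Omega(\sqrt d)$-robust on $S$ takes $\Omega(m)$ examples.

\section{Three extra examples make the max-margin network robust}

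We now turn to global optima. To cover both nearly orthogonal and clustered data, we let the positive examples come in groups of arbitrary sizes. The roles of the two labels can be exchanged.

\begin{assumption}\label{ass}
There are a partition $I^+=G_1\cup\cdots\cup G_K$ into non-empty groups and numbers $D>0$, $p\ge0$ with $K(p+1)\le D/5$, such that:
\begin{itemize}
\item $\norm{\bx_i}^2\le3D$ for all $i\in[m]$;
\item $\inner{\bx_i,\bx_l}\ge D$ whenever $i,l$ are in the same group, including $i=l$;
\item $|\inner{\bx_i,\bx_l}|\le p$ whenever $i\in G_g$ and $l\in[m]\setminus G_g$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
There are universal constants $K_0,c_0>0$ for which the following holds. Let $S$ satisfy Assumption~\ref{ass} with $K\ge K_0$. Then there is a non-negative combination $\bz$ of the positive inputs, with $\norm{\bz}=\sqrt D$, such that for
\[
S'=S\cup\Big\{(\zero,-1),\ (\bz,-1),\ \big((1+\tfrac1{2K})\bz,\,1\big)\Big\}
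\]
and every width $k\ge K+2$, Problem~(\ref{eq:mm}) on $S'$ has the following properties.
\begin{enumerate}
\item All global optima $\btheta^*$ compute the same function,
\[
\cn^*(\bx)=-1+\sum_{g=0}^Kv_g\sigma(\bw_g^\top\bx+b_g)~,
\]
where $v_g>0$, $\norm{\bw_g}=\co(1/\sqrt D)$ and $b_g=-1+\co(1/\sqrt K)$. Among the inputs of $S$, neuron $g\ge1$ is active exactly on the group $G_g$, and neuron $0$ is never active.
\item Every feasible $\btheta$ with $\norm{\btheta}^2\le\big(1+\frac{c_0}{K^3D}\big)\norm{\btheta^*}^2$ is $\frac{\sqrt D}{5}$-robust on $S$. In particular, this holds for every max-margin network.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Let $S$ be as in Theorem~\ref{thm:vys}, with both classes larger than a universal constant. Call the smaller class positive and split it into singletons. Then $K(p+1)\le(d+1)/6\le d/5$, so Assumption~\ref{ass} holds with $D=d$. For constant $c$ we obtain:
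\begin{itemize}
\item If $p=\co(1)$ and $m=\Theta(d)$, the three examples raise the robustness of the max-margin network from $\co(1)$ to $\sqrt d/5$.
\item If the inputs are uniform on the sphere and $m=\Theta(\sqrt d/\log d)$, then w.h.p.\ they raise it from $\co(d^{1/4}\sqrt{\log d})$ to $\sqrt d/5$.
\end{itemize}
\end{example}

Section~\ref{sec:idea} explains the argument, and Appendix~\ref{app:main} contains the full proof. Some features of the theorem deserve mention:
\begin{itemize}
\item It excludes \emph{every} small perturbation at \emph{every} original example, not just a known attack.
\item The same three examples work at all widths $k\ge K+2$. In Example~\ref{ex}, width $\Omega(K)$ is necessary for any robust network, by the proof of Theorem~\ref{thm:kkt}.
\item The learner sees only binary labels. Margin maximization itself recovers the groups, one per neuron.
\item For orthogonal inputs of norm $\sqrt d$ one can take $\bz=K^{-1/2}\sum_{i\in I^+}\bx_i$. Throughout Example~\ref{ex}, the coefficients of $\bz$ are equal up to factors of $1+\co(1/\sqrt K)$.
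\end{itemize}

The construction has a price. The optimal value of Problem~(\ref{eq:mm}) on $S'$ is about $4K$, so the normalized margin is small. Also, robustness is guaranteed on $S$ only, since two of the added inputs are close and have opposite labels.

Because the second part of the theorem tolerates an inverse-polynomial error, it requires neither exact collinearity nor exact optimization. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:train}
In the setting of Theorem~\ref{thm:main}, the following networks are $\frac{\sqrt D}5$-robust on $S$:
\begin{enumerate}
\item Every max-margin network, after each added input is moved by at most $c_1/(K^4D)$, where $c_1>0$ is universal.
\item Every global minimizer of the logistic loss on $S'$ with sufficiently small positive weight decay.
\item The limit direction of gradient flow on $S'$, for a non-empty open set of initializations.
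\end{enumerate}
\end{corollary}

The last item should be compared with Theorem~\ref{thm:vys}, under which gradient flow that reaches $\cl<\ell(0)$ on $S$ has a non-robust limit from every initialization.

Finally, we consider test data. Let $\bmu_1,\ldots,\bmu_M$ be labeled centers of norm $\sqrt d$, and let $0<\rho\le1$. An example is drawn by choosing a center uniformly, keeping its label, and adding $N(\zero,\rho^2I_d)$ noise. Let $\Delta=4\rho\sqrt d\ln d$. This is the model in which \citet{frei} show that, for nearly orthogonal centers with balanced labels, perturbations of size $\co(\sqrt{d/M})$ fool every KKT point on most test inputs.

\begin{corollary}\label{cor:test}
Suppose that $M(\max_{g\ne h}|\inner{\bmu_g,\bmu_h}|+\Delta+1)\le(d+1)/10$, and that $K\ge K_0$ of the centers are positive. Draw $S$ of size $M\ln^2d\le m\le d^{\co(1)}$, and an independent test example $(\bx,y)$. There are three examples, depending only on $S$, such that with probability $1-o_d(1)$ every max-margin network of width $k\ge K+2$ for the enlarged dataset is $\frac{\sqrt d}6$-robust at $(\bx,y)$.
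\end{corollary}

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:idea}

This section is informal, and the appendix does not rely on it.

\subsection{A simple example}

Suppose that the inputs are orthogonal with norm $\sqrt d$, and that $K\ll d$ of them are positive. Let $\bz=K^{-1/2}\sum_{i\in I^+}\bx_i$ and $\epsilon=1/(2K)$. In the objective, one neuron that averages the positive inputs costs $\co(\sqrt{K/d})$. The robust neurons $\sigma(2\bx_i^\top\bx/d-1)$ of \citet{vys} cost about $1$ each, almost entirely because of their biases.

Now consider the function $t\mapsto\cn(t\bz)$. It must climb from $-1$ to $1$ between $t=1$ and $t=1+\epsilon$, so its secant line there has intercept below $-2/\epsilon$. Neurons without biases are linear along the ray and add nothing to this intercept. Hence the network must spend $\sum_j|v_jb_j|\ge2/\epsilon=4K$ on biases, regardless of how it treats $S$.

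A neuron $v\sigma(\bw^\top\bx-1)$ costs $v\sqrt{1+\norm{\bw}^2}\approx v+v\norm{\bw}^2/2$. The first term is already paid for, provided that the neuron's kink passes through $\bz$. This means that $\bw=\bz/d+\bw'$ with $\sum_{i\in I^+}\bw'^\top\bx_i=0$. Suppose that the neuron serves $s$ positive inputs, on which $\bw'^\top\bx_i=a$. The other $K-s$ inner products must sum to $-as$, and so $\norm{\bw'}^2\ge\frac{a^2s}{d}\cdot\frac{K}{K-s}$. Lifting the output from $-1$ to $1$ requires $v(a-1)\approx2$. The additional cost per served input is therefore about
\[
\frac1d\cdot\frac{a^2}{a-1}\cdot\frac{K}{K-s}~,
\]
which is minimized at $a=2$ and $s=1$. Up to a component along $\bz$, this is the robust neuron. The total additional cost is about $4K/d$, which is far below the cost $\sqrt{K/d}$ of averaging.

\subsection{Proof overview}

We assign non-negative multipliers $\lambda$ to the examples of $S'$, and score each unit vector $\bu=(\bw,b)$ by
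\[
H(\bu)=\sum_{(\bx,y)\in S'}\lambda_{\bx}\,y\,\sigma(\inner{\bu,\bar\bx})~.
\]
If $|H|\le1$, then the sum of the multipliers is a lower bound for Problem~(\ref{eq:mm}). A network that attains this bound uses only positive neurons with $H=1$ and negative neurons with $H=-1$. We show that $\cn^*$ attains it, and that $H$ takes the values $\pm1$ only at the neurons of $\cn^*$. A quantitative form of the latter fact handles nearly optimal networks.

\subsection{The only negative neuron is constant}

A neuron that is active on all the data has weights proportional to $\sum\lambda_\bx y\bx$. Without the extra examples, such a sum is precisely the non-robust averaged feature. We choose $\bz$ parallel to $\sum_{i\in I^+}\lambda_i\bx_i$, so that the multipliers on the ray can cancel it. Since the $\lambda_i$ in turn depend on $\bz$, we obtain $\bz$ as a fixed point. The example at the origin then balances the bias coordinate. This gives $H(\bu)\ge-\sigma(b)$, so $H=-1$ only at the constant neuron $\be$.

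\subsection{A positive neuron serves at most one group}

Neurons whose kink passes through $\bz$ see each input only through its projection $\bxi_i$ onto $\bar\bz^\perp$. The projection lowers all inner products between positive inputs by $\Omega(D/K)$. Since $K(p+1)\le D/5$, different groups become \emph{negatively} correlated, while inputs in the same group remain positively correlated. Thus the score of a neuron drops if it mixes two groups, and also if it covers only part of the weight of a group.

\section{Discussion}

We showed that the conflict between margin maximization and robustness on nearly orthogonal data can be removed by three examples. These examples leave the original labels untouched. They act by changing which neurons are cheap, and this reorganizes the entire network.

Several questions remain. Most importantly, we have not shown that gradient flow from a standard random initialization finds the robust optimum. Theorem~\ref{thm:kkt} implies that the KKT conditions alone cannot settle this, although conditional results on infinitely wide networks \citep{chizat} point towards the global optimum. We also do not know whether one or two examples always suffice, or whether polynomially many can make all KKT points robust. Finally, it would be interesting to know how the required number of examples grows once $K(p+1)$ exceeds $D$.

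\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\delta=K^{-1/2}$ and $\epsilon=1/(2K)$. We take $K_0$ large, so that $\delta$ is smaller than any universal constant that we need. Note that $1/D\le\delta^2/5$ and $Kp/D\le1/5$.

Given $\bz$ with $\norm{\bz}^2=D$, let $\Pi$ be the orthogonal projection of $\reals^{d+1}$ onto $\bar\bz^\perp$, and let $\bxi_i=\Pi\bar\bx_i$. Thus
\begin{equation}\label{eq:proj}
\inner{\Pi\bar\bx,\Pi\bar\bx'}=\inner{\bx,\bx'}+1-\frac{(\inner{\bz,\bx}+1)(\inner{\bz,\bx'}+1)}{D+1}~.
\end{equation}
With $C=\sqrt{1+1/D}$, define
\[
\bu_0=-C\,\Pi\be=\frac1C\Big(\frac{\bz}{D},-1\Big)~,\qquad r(\bx)=-\inner{\bu_0,\bar\bx}=\frac1C\Big(1-\frac{\inner{\bz,\bx}}{D}\Big)~.
\]
Then $\bu_0$ is a unit vector orthogonal to $\bar\bz$, and the function $r$ is affine.

Let $\Lambda$ be the compact convex set of non-negative vectors $\lambda=(\lambda_i)_{i\in I^+}$ whose group sums $L_g=\sum_{i\in G_g}\lambda_i$ all lie in $[0.6/D,\,2.1/D]$. For $\lambda\in\Lambda$ we set
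\[
L=\sum_gL_g~,\qquad \bc_g=\frac1{L_g}\sum_{i\in G_g}\lambda_i\bx_i~,\qquad \bq=\sum_{i\in I^+}\lambda_i\bx_i~,\qquad \bz=\sqrt D\,\frac{\bq}{\norm{\bq}}~.
\]

\begin{lemma}\label{lem:basic}
Let $\lambda\in\Lambda$. Then $\norm{\bq}^2\ge K/(10D)$. We have $|\inner{\bz,\bx_i}|=\co(\delta D)$ for all $i\in[m]$, and $\inner{\bz,\bx_i}>0$ for $i\in I^+$. Every $\bc$ in the convex hull of a group satisfies $D\le\norm{\bc}^2\le3D$ and
\[
r(\bc)=1+\co(\delta)~,\qquad \phi(\bc):=\frac{2r(\bc)}{\norm{\Pi\bar\bc}^2}=\frac{2+\co(\delta)}{\norm{\bc}^2}~.
\]
\end{lemma}
\begin{proof}
The groups that do not contain $i$ contribute at most $2.1Kp/D\le0.42$ to $\inner{\bq,\bx_i}$ in absolute value. If $i\in I^+$, its own group contributes between $0.6$ and $6.3$. Hence $|\inner{\bq,\bx_i}|\le7$ for all $i$, and $\inner{\bq,\bx_i}\ge0.18$ for $i\in I^+$. It follows that $\norm{\bq}^2=\sum_i\lambda_i\inner{\bq,\bx_i}\ge K/(10D)$, and the claims on $\inner{\bz,\bx_i}$ follow. The bounds on $\norm{\bc}^2$ hold because inner products within a group lie in $[D,3D]$. The last two estimates follow from $|\inner{\bz,\bc}|=\co(\delta D)$ and Eq.~(\ref{eq:proj}).
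\end{proof}

\begin{lemma}\label{lem:fixed}
There is $\lambda\in\Lambda$ such that, for every $g$, the point $\bc_g$ maximizes $\phi$ over the convex hull of $G_g$, and $L_g=\phi(\bc_g)$. For this $\lambda$, the vector $\bu_g:=\bu_0+L_g\Pi\bar\bc_g$ has norm $1$, and for all $i\in G_g$,
\begin{equation}\label{eq:opt}
L_g\inner{\bxi_i,\Pi\bar\bc_g}\ge r(\bx_i)+r(\bc_g)~,\qquad\text{with equality if }\lambda_i>0~.
\end{equation}
\end{lemma}
\begin{proof}
Given $\lambda\in\Lambda$ and the corresponding $\bz$, consider for each $g$ the convex program
\[
\max\ \sum_{i\in G_g}\lambda_i'\qquad\text{s.t.}\qquad\lambda'\ge0~,\quad\Big\|\bu_0+\sum_{i\in G_g}\lambda_i'\bxi_i\Big\|\le1~.
\]
Write $\lambda'=L'\pi$ for a probability vector $\pi$, and let $\bc=\sum_i\pi_i\bx_i$. The squared norm equals $1-2L'r(\bc)+L'^2\norm{\Pi\bar\bc}^2$, so the constraint reads $0\le L'\le\phi(\bc)$. The solutions are therefore the vectors $\phi(\bc)\pi$ for which $\bc$ maximizes $\phi$, and they make the norm equal to $1$.

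The solution set is non-empty and convex. It has a closed graph as a function of $\lambda$, because $\phi$ is jointly continuous in $(\lambda,\pi)$ and $\pi$ ranges over a fixed simplex. By Lemma~\ref{lem:basic}, the optimal value lies in $[0.6/D,2.1/D]$. Concatenating the solutions over $g$ thus defines a correspondence from $\Lambda$ to itself, and Kakutani's theorem gives a fixed point.

At the fixed point, the derivative of $\log\phi$ at $\bc_g$ towards $\bx_i$ is non-positive:
\[
\frac{r(\bx_i)-r(\bc_g)}{r(\bc_g)}-\frac{2\inner{\bxi_i,\Pi\bar\bc_g}}{\norm{\Pi\bar\bc_g}^2}+2\le0~.
\]
Multiplying by $r(\bc_g)$ gives the inequality in Eq.~(\ref{eq:opt}). Averaged with weights $\lambda_i/L_g$, both of its sides equal $2r(\bc_g)$. Hence it is an equality whenever $\lambda_i>0$.
\end{proof}

From now on we fix this $\lambda$ and its $\bz$. For singleton groups with $\norm{\bx_i}^2=D$, we have $\lambda_i=(2+\co(\delta))/D$. If these inputs are also orthogonal, then by symmetry a constant vector $\lambda$ is a fixed point.

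\begin{lemma}\label{lem:neurons}
Write $\bu_g=(\bw_g,b_g)$ for $0\le g\le K$. Then $\inner{\bu_g,\bar\bz}=0$, $b_g=-1+\co(\delta)$ and $\norm{\bw_g}^2\le(5+\co(\delta))/D$. If $g\ge1$ and $i\in G_g$, then $\inner{\bu_g,\bar\bx_i}\ge r(\bc_g)$, with equality if $\lambda_i>0$. For all other pairs $g,i$ we have $\inner{\bu_g,\bar\bx_i}=-1+\co(\delta)$.
\end{lemma}
\begin{proof}
For $g=0$ this follows from the definition and Lemma~\ref{lem:basic}. For $g\ge1$, the vector $\bu_g$ lies in the range of $\Pi$. Since $\Pi\bar\bc_g=\bar\bc_g-\co(\delta)\bar\bz$, we have
\begin{equation}\label{eq:wg}
\bw_g=L_g\bc_g+(1+\co(\delta))\frac{\bz}{D}~,\qquad b_g=-1+\co(\delta)~.
\end{equation}
The norm bound follows from $L_g^2\norm{\bc_g}^2\le(4+\co(\delta))/D$ and $|\inner{\bz,\bc_g}|=\co(\delta D)$. The claim for $i\in G_g$ restates Eq.~(\ref{eq:opt}). For $i\notin G_g$, use Eq.~(\ref{eq:wg}) and $L_g|\inner{\bc_g,\bx_i}|\le2.1p/D=\co(\delta^2)$.
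\end{proof}

\begin{lemma}\label{lem:obtuse}
For every $T\subseteq I^+$ we have $\norm{\sum_{i\in T}\lambda_i\bx_i}^2\le(\frac{24}5+\co(\delta))\frac KD\le0.98$. If $i,l\in I^+$ lie in different groups, then $\inner{\bxi_i,\bxi_l}\le-\frac D{4K}$.
\end{lemma}
\begin{proof}
Inner products within a group are positive, and $L\le(2+\co(\delta))K/D$. Therefore
\[
\Big\|\sum_{i\in T}\lambda_i\bx_i\Big\|^2\le\sum_gL_g^2\norm{\bc_g}^2+pL^2\le(4+\co(\delta))\frac KD\Big(1+\frac{Kp}D\Big)~.
\]
The first claim follows, since both $Kp/D$ and $K/D$ are at most $1/5$.

Let $i\in G_g$. By Eqs.~(\ref{eq:proj}) and~(\ref{eq:opt}) we have $L_g\inner{\bx_i,\bc_g}\ge2-\co(\delta)$. Hence $\inner{\bq,\bx_i}\ge2-pL-\co(\delta)\ge\frac85-\co(\delta)$. Together with the first claim for $T=I^+$, this gives
\[
\frac{\inner{\bz,\bx_i}^2}{D}=\frac{\inner{\bq,\bx_i}^2}{\norm{\bq}^2}\ge\Big(\frac8{15}-\co(\delta)\Big)\frac DK~.
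\]
Recall that $\inner{\bz,\bx_i}>0$ for all $i\in I^+$. For $i,l$ in different groups, Eq.~(\ref{eq:proj}) now yields
\[
\inner{\bxi_i,\bxi_l}\le p+1-\Big(\frac8{15}-\co(\delta)\Big)\frac DK\le-\Big(\frac13-\co(\delta)\Big)\frac DK\le-\frac D{4K}~.\qedhere
\]
\end{proof}

Let $U=\{\bu_0,\ldots,\bu_K\}$. For $T\subseteq I^+$, let $\bh_T=\bu_0+\sum_{i\in T}\lambda_i\bxi_i$. Thus $\bh_\emptyset=\bu_0$ and $\bh_{G_g}=\bu_g$.

\begin{lemma}\label{lem:subsets}
For every $T\subseteq I^+$ we have $1-\norm{\bh_T}^2\ge\Omega(1/K)\cdot\dist(\bh_T,U)^2$.
\end{lemma}
\begin{proof}
Let $T_g=T\cap G_g$ and $t_g=\sum_{i\in T_g}\lambda_i/L_g\in[0,1]$. In the expansion of $\norm{\bh_T}^2-1$, the terms that involve only group $g$ sum to
\begin{align*}
\Big\|\sum_{i\in T_g}\lambda_i\bxi_i\Big\|^2-2\sum_{i\in T_g}\lambda_ir(\bx_i)
&=\sum_{i\in T_g}\lambda_i\big(r(\bc_g)-r(\bx_i)\big)-\sum_{i\in T_g}\sum_{l\in G_g\setminus T_g}\lambda_i\lambda_l\inner{\bxi_i,\bxi_l}\\
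&=\sum_{i\in T_g}\sum_{l\in G_g\setminus T_g}\lambda_i\lambda_l\Big(\frac{r(\bx_l)-r(\bx_i)}{L_g}-\inner{\bxi_i,\bxi_l}\Big)~.
\end{align*}
The first equality uses the equality case of Eq.~(\ref{eq:opt}). The second uses $r(\bc_g)=\sum_{l\in G_g}\lambda_lr(\bx_l)/L_g$, where the terms with $l\in T_g$ cancel in pairs. By Lemma~\ref{lem:basic} and Eq.~(\ref{eq:proj}), the last bracket is at most $-D+\co(\delta D)\le-D/2$. Bounding the terms across groups by Lemma~\ref{lem:obtuse}, and using $L_g\ge0.6/D$, we obtain
\[
1-\norm{\bh_T}^2\ge\Omega\Big(\frac1{KD}\Big)\,Q~,\qquad\text{where}\quad Q=\sum_gt_g(1-t_g)+\sum_{g\ne h}t_gt_h~.
\]

It remains to show that $\dist(\bh_T,U)^2=\co(Q/D)$. Suppose w.l.o.g.\ that $t_1$ is the largest of the $t_g$, and note that $L_g\norm{\bxi_i}=\co(1/\sqrt D)$. If $t_1\le1/2$, then $t_g^2\le t_g(1-t_g)$ for all $g$, and
\[
\norm{\bh_T-\bu_0}^2\le\co(1/D)\Big(\sum_gt_g\Big)^2\le\co(Q/D)~.
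\]
If $t_1>1/2$, then $(1-t_1)^2\le t_1(1-t_1)$ and $t_g^2\le t_1t_g$, and
\[
\norm{\bh_T-\bu_1}^2\le\co(1/D)\Big(1-t_1+\sum_{g>1}t_g\Big)^2\le\co(Q/D)~.\qedhere
\]
\end{proof}

We now complete the certificate. Let $\gamma=\norm{\bq}/\sqrt D$, so that $\bq=\gamma\bz$. The negative examples of $S$ get multiplier $0$. The inputs $(1+\epsilon)\bz$, $\bz$ and $\zero$ get, respectively,
\[
\lambda_{\rm out}=\frac C\epsilon~,\qquad\lambda_{\rm in}=\frac C\epsilon+C+\gamma~,\qquad\lambda_{\rm o}=1+L-C-\gamma~.
\]
We have $0.6K/D\le L\le0.42$, while $\gamma=\co(\sqrt K/D)$ by Lemma~\ref{lem:obtuse} and $C-1\le1/D$. Hence all three multipliers are positive. For $\bu=(\bw,b)$, define
\[
H(\bu)=\sum_{i\in I^+}\lambda_i\sigma(\inner{\bu,\bar\bx_i})+\lambda_{\rm out}\,\sigma\big((1+\epsilon)\bw^\top\bz+b\big)-\lambda_{\rm in}\,\sigma(\bw^\top\bz+b)-\lambda_{\rm o}\,\sigma(b)~.
\]
The multipliers satisfy $\gamma+(1+\epsilon)\lambda_{\rm out}-\lambda_{\rm in}=0$ and $L+\lambda_{\rm out}-\lambda_{\rm in}-\lambda_{\rm o}=-1$. Since $\sigma(t)-\sigma(-t)=t$, it follows that
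\begin{equation}\label{eq:odd}
H(\bu)-H(-\bu)=-b~.
\end{equation}

\begin{lemma}\label{lem:cert}
We have $H(\be)=-1$, and $H=1$ on $U$. For every unit vector $\bu$,
\[
1+H(\bu)\ge\tfrac14\norm{\bu-\be}^2\qquad\text{and}\qquad1-H(\bu)\ge\Omega(1/K)\cdot\dist(\bu,U)^2~.
\]
\end{lemma}
\begin{proof}
Since $H(-\be)=0$, Eq.~(\ref{eq:odd}) gives $H(\be)=-1$. We consider two cases.

\textbf{Case 1:} $b\le0$. Let $s=\inner{\bu,\bar\bz}$ and $T=\{i\in I^+:\inner{\bu,\bar\bx_i}>0\}$. Using $(1+\epsilon)\bw^\top\bz+b=(1+\epsilon)s-\epsilon b$, we get
\[
H(\bu)=\sum_{i\in T}\lambda_i\inner{\bu,\bar\bx_i}+\psi~,\qquad
\psi=\begin{cases}-Cb-\gamma s&\text{if }s\ge0~,\\ \sigma\big(-Cb+C(1+1/\epsilon)s\big)&\text{if }s<0~.\end{cases}
\]
We first show that $H(\bu)\ge0$. This is clear if $s<0$. If $s\ge0$, then the sum over $T$ is at least the sum over $I^+$, which equals $\gamma(s-b)+Lb$. Hence $H(\bu)\ge-b(C+\gamma-L)\ge0$. This implies the first inequality.

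We turn to the second inequality. If $s<0$ and $\psi=0$, then Lemma~\ref{lem:obtuse} gives $H(\bu)\le\inner{\bw,\sum_{i\in T}\lambda_i\bx_i}\le0.99$. This suffices, because $\dist(\bu,U)\le2$. Otherwise, write
\[
\bh_T=-C\be+\sum_{i\in T}\lambda_i\bar\bx_i-\tau\bar\bz~,\qquad\tau=\frac{\sum_{i\in T}\lambda_i\inner{\bar\bx_i,\bar\bz}-C}{D+1}~.
\]
Since $\inner{\bar\bx_i,\bar\bz}>0$ for all $i\in I^+$, we have $-C\le\tau\le\frac{\gamma D+L-C}{D+1}\le\gamma$. So $\psi\le-Cb-\tau s$ for either sign of $s$. That is, $H(\bu)\le\inner{\bh_T,\bu}$, with equality when $s=0$. By Lemma~\ref{lem:neurons}, the equality case gives $H=1$ on $U$. In general, by Lemma~\ref{lem:subsets} and the triangle inequality,
\[
1-H(\bu)\ge\tfrac12\big(1-\norm{\bh_T}^2\big)+\tfrac12\norm{\bu-\bh_T}^2\ge\Omega(1/K)\cdot\dist(\bu,U)^2~.
\]

\textbf{Case 2:} $b>0$. We apply Case~1 to $-\bu$ and use Eq.~(\ref{eq:odd}). First, $1+H(\bu)\ge1-b=\frac12\norm{\bu-\be}^2$. Second, $1-H(\bu)=b+(1-H(-\bu))$, and both terms are non-negative. If $b<1/2$, then comparing last coordinates gives $\dist(-\bu,U)\ge1/4$, and so the second term is $\Omega(1/K)$. Thus $1-H(\bu)=\Omega(1/K)$ for every $b>0$, which suffices.
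\end{proof}

Let $B=L+\lambda_{\rm out}+\lambda_{\rm in}+\lambda_{\rm o}=4CK+2L+1$, and let $\lambda_\bx$ denote the multiplier of $(\bx,y)\in S'$. For a network written as in Eq.~(\ref{eq:unit}), we have $\sum_ja_jH(\hat\bu_j)=\sum_{S'}\lambda_\bx y\cn_\btheta(\bx)$. Therefore
\begin{equation}\label{eq:gap}
\sum_j|a_j|-B=\sum_j|a_j|\big(1-\sign(a_j)H(\hat\bu_j)\big)+\sum_{(\bx,y)\in S'}\lambda_\bx\big(y\cn_\btheta(\bx)-1\big)~.
\end{equation}
If $\btheta$ is feasible, then every term on the right is non-negative.

\begin{lemma}\label{lem:unique}
For $k\ge K+2$, the optimal value of Problem~(\ref{eq:mm}) on $S'$ is $B$. Every optimum computes
\[
\cn^*(\bx)=-\sigma(\inner{\be,\bar\bx})+\sum_{g=0}^Kv_g\sigma(\inner{\bu_g,\bar\bx})~,
\]
where $v_g=2/r(\bc_g)$ for $g\ge1$, and $v_0>0$ is determined by $\sum_{g=0}^Kv_g|b_g|=4K$.
\end{lemma}
\begin{proof}
We have $v_0>0$, because the terms with $g\ge1$ sum to $(2+\co(\delta))K$. By Lemma~\ref{lem:neurons}, $\cn^*$ equals $-1$ at $\zero$, at $\bz$ and at the negative inputs of $S$. At a positive input $\bx_i$ it is at least $1$, with equality if $\lambda_i>0$. At $(1+\epsilon)\bz$, neuron $g$ receives the input $\epsilon|b_g|$, so the output is $-1+4K\epsilon=1$. Thus $\cn^*$ is feasible. By Lemma~\ref{lem:cert}, the right-hand side of Eq.~(\ref{eq:gap}) vanishes for $\cn^*$. Hence the optimal value is $B$.

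For any other optimum, all terms on the right of Eq.~(\ref{eq:gap}) vanish as well. By Lemma~\ref{lem:cert}, its negative neurons have direction $\be$, and its positive neurons have directions in $U$. Moreover, every constraint with a positive multiplier is tight. The constraint at $\bz$ determines the total coefficient of $\be$. A constraint with $i\in G_g$ and $\lambda_i>0$ then determines that of $\bu_g$. Finally, the constraint at $(1+\epsilon)\bz$ determines that of $\bu_0$.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $\btheta$ be feasible for $S'$, with $\frac12\norm{\btheta}^2\le(1+\frac{c_0}{K^3D})B$ for a small enough universal $c_0$. Let $\norm{\bx}^2\le3D$ and $\norm{\bx'-\bx}\le\sqrt D/5$. If $\inner{\bu_g,\bar\bx}\ge0.99$ for some $g\ge1$, then $\cn_\btheta(\bx')>0$. If $\inner{\bu_g,\bar\bx}\le-1/2$ for all $g\ge0$, then $\cn_\btheta(\bx')<0$.
\end{lemma}
\begin{proof}
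The left-hand side of Eq.~(\ref{eq:gap}) is at most $\eta=\co(c_0/(K^2D))$. Round the direction $\hat\bu_j$ to $\be$ if $a_j<0$, and to a nearest point of $U$ if $a_j>0$. Let $d_j$ be the rounding distance. Lemma~\ref{lem:cert} gives $\sum_j|a_j|d_j^2=\co(K\eta)$. Since $\sum_j|a_j|=\co(K)$, the Cauchy--Schwarz inequality gives $\sum_j|a_j|d_j=\co(K\sqrt\eta)=\co(\sqrt{c_0/D})$. Hence the rounded network
\[
\cn'(\bx)=-a+\sum_{g=0}^Kv_g'\sigma(\inner{\bu_g,\bar\bx})~,\qquad a,v_g'\ge0~,
\]
differs from $\cn_\btheta$ by $\co(\sqrt{c_0})$ on the ball of radius $2\sqrt D$ around the origin. This ball contains $\bx'$ and all inputs of $S'$.

Since $\lambda_{\rm in}\ge1$, Eq.~(\ref{eq:gap}) gives $-1-\eta\le\cn_\btheta(\bz)\le-1$. As $\cn'(\bz)=-a$, we get $a=1+\co(\sqrt{c_0})$. For $g\ge1$, choose $i\in G_g$ with $\lambda_i>0$. Then $v_g'r(\bc_g)-a=\cn'(\bx_i)\ge1-\co(\sqrt{c_0})$. Thus, for small $c_0$ and $\delta$,
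\[
|a-1|\le0.01~,\qquad v_g'\ge1.97\ \ (g\ge1)~,\qquad|\cn_\btheta(\bx')-\cn'(\bx')|\le0.01~.
\]
By Lemma~\ref{lem:neurons}, moving from $\bx$ to $\bx'$ changes each $\inner{\bu_g,\bar\bx}$ by at most $1/\sqrt5+\co(\delta)\le0.45$. In the first case, $\cn_\btheta(\bx')\ge1.97\cdot0.54-1.02>0$. In the second case, all neurons in $U$ remain inactive, and $\cn_\btheta(\bx')\le-0.98$.
\end{proof}

Part~1 of the theorem follows from Lemmas~\ref{lem:neurons} and~\ref{lem:unique}. By Lemma~\ref{lem:neurons}, the positive inputs of $S$ fall under the first case of Lemma~\ref{lem:robust}, and the negative inputs fall under the second. This proves Part~2.

\section{Proofs of Corollaries~\ref{cor:train} and~\ref{cor:test}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Robustness is invariant under positive scaling of $\btheta$. Hence Theorem~\ref{thm:main} applies to every network whose normalized margin on $S'$ is at least
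\[
\kappa=\Big(1+\frac{c_0}{K^3D}\Big)^{-1}\norm{\btheta^*}^{-2}~,
\]
which is strictly below the maximal normalized margin $\norm{\btheta^*}^{-2}$.

For the first item, let $\nu=c_1/(K^4D)$. By Eq.~(\ref{eq:unit}), a network with $\norm{\btheta}^2=\co(K)$ is $\co(K)$-Lipschitz. So $\btheta^*$ becomes feasible for the moved dataset after scaling by $1+\co(K\nu)$. An optimum $\btheta$ for the moved dataset therefore has $\norm{\btheta}^2\le(1+\co(K\nu))\norm{\btheta^*}^2$, and a second scaling of the same size makes it feasible for $S'$. For small $c_1$, its normalized margin on $S'$ is at least $\kappa$.

The second item follows from (F2). For the third, consider the open set $\{\btheta:\ell^{-1}(\cl(\btheta))>\kappa\norm{\btheta}^2\}$. It contains $\alpha\btheta^*$ for large $\alpha$, because $\ell^{-1}(\cl(\alpha\btheta^*))/\alpha^2\to1$. By (F1), gradient flow started in this set converges in direction, and its normalized margin never drops below $\kappa$.
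\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Write each of the $m+1$ inputs as its center plus $\rho\bzeta$, with $\bzeta$ standard Gaussian. We use Gaussian tail bounds and a union bound over polynomially many events. With probability $1-o_d(1)$, for all centers and all distinct noise vectors,
\[
|\inner{\bmu_g,\bzeta}|\le\sqrt d\ln d~,\qquad\norm{\bzeta}^2\le\tfrac32d~,\qquad|\inner{\bzeta,\bzeta'}|\le2\sqrt d\ln d~.
\]
By a Chernoff bound, we may also assume that each center contributes at least $\frac12\ln^2d$ training examples.

On this event, the inner product of two distinct inputs is within $\Delta$ of that of their centers, and all squared norms lie in $[d-\Delta,\frac52d+\Delta]$. Take the positive clusters as groups, and let $D=d-\Delta$ and $p=\max_{g\ne h}|\inner{\bmu_g,\bmu_h}|+\Delta$. For large $d$, Assumption~\ref{ass} holds, and the test input $\bx$ obeys the same bounds as the training inputs of its cluster. Since $p<D$, the groups are determined by the inner products in $S$. Add the three examples of Theorem~\ref{thm:main}.

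As in Lemma~\ref{lem:basic}, we have $|\inner{\bz,\bx}|=\co(\delta D)$. If $y=-1$, then as in Lemma~\ref{lem:neurons}, $\inner{\bu_g,\bar\bx}=-1+\co(\delta)$ for all $g$. Suppose instead that $\bx$ belongs to the positive cluster $g$. The unweighted mean of $G_g$ has squared norm at most $d+\Delta+3d/|G_g|=(1+o_d(1))D$. Since $L_g$ is the maximum of $\phi$ over the convex hull of $G_g$, we get $L_g\ge(2-\co(\delta)-o_d(1))/D$. Also $\inner{\bc_g,\bx}\ge D$. By Eq.~(\ref{eq:wg}),
\[
\inner{\bu_g,\bar\bx}\ge1-\co(\delta)-o_d(1)\ge0.99~.
\]
In both cases Lemma~\ref{lem:robust} applies, and $\sqrt D/5\ge\sqrt d/6$ for large $d$.
\end{proof}

\end{document}
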